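# A Short Proof of Rapid Mixing on Truncated Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Morris and Sinclair that lazy symmetric random walk on the solutions of a 0-1 knapsack problem with $n$ items mixes in polynomial time. For arbitrary non-negative weights the proof gives mixing time $O(n^4)$, in place of their $O(n^{9/2+\epsilon})$. For any fixed number $d$ of constraints with non-negative weights it gives $O(n^{2d+3})$. The main device is to route flow through fractional solutions, selected by a linear program with random costs, and then round down.

## 1 Introduction

Given non-negative weights $a_1,\dots,a_n$ and a capacity $b\ge 0$, write $a(X)=\sum_{i\in X}a_i$ and let

$$\Omega=\{X\subseteq\{1,\dots,n\}: a(X)\le b\}.$$

This is the solution set of a 0-1 knapsack problem, or equivalently the part of $\{0,1\}^n$ that remains after truncation by a hyperplane. We also allow the $a_i$ and $b$ to be non-negative vectors in $\mathbf R^d$, with inequalities read coordinatewise. The cube is then truncated by $d$ hyperplanes.

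Let $G_\Omega$ be the subgraph of the cube induced by $\Omega$. We study the following walk on it. From state $X$:

1. with probability $\frac12$ stay at $X$, and otherwise choose an item $i$ uniformly at random;
2. move to $X\oplus\{i\}$ if this set lies in $\Omega$, and stay at $X$ if it does not.

Here $\oplus$ denotes symmetric difference. The walk converges to the uniform distribution on $\Omega$, and the question is how quickly.

Dyer et al. [7] obtained a mildly exponential bound. Morris and Sinclair [17, Theorems 5.5 and 6.7] proved that the mixing time is $O(n^{9/2+\epsilon})$ for every $\epsilon>0$ when $d=1$, and polynomial in $n$ for each fixed $d$. (The survey [12] sketches an earlier form of their argument.) This gave the first fully polynomial randomized approximation scheme for $|\Omega|$. Faster counting algorithms have since been found [6, 3], but they do not use the walk. Bounds for general monotone subsets of the cube, such as [9], deteriorate with the density $|\Omega|/2^n$, which here can be exponentially small. A bound of $O(n^3)$ is claimed in [15], but the congestion estimate on which it rests is false, as we show in the Appendix. We know of no complete proof other than that of Morris and Sinclair.

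In this paper we prove both of their theorems with one construction. For arbitrary non-negative weights, the mixing time is $O(n^4)$ when $d=1$ (Theorem 5.2) and $O(n^{2d+3})$ for each fixed $d$ (Theorem 4.2). An example in [17] shows that the exponent must grow at least linearly with $d$, while the exponent produced by the proof in [17] grows at least exponentially.

We keep the framework of [17]. One unit of flow is sent between each pair $X,Y\in\Omega$, and the congestion is bounded by the complementary encoding of Jerrum and Sinclair [14]. Morris and Sinclair identified the two properties that the paths need. They must be *balanced*, so that the current state and its encoding are both nearly feasible, and *almost uniform*, so that the flow is spread out. In [17] the paths come from permutations of $X\oplus Y$, which can be only approximately balanced. Much of the work there goes into constructing the permutations and absorbing their errors.

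Our simplification is to let an item be moved fractionally, and in either direction. Exact balance is then a linear constraint, and a linear program with random costs supplies a path that satisfies it with at most $d+1$ fractional items at a time. Discarding these items makes both the state and its encoding feasible. Almost uniformity follows from the inequality $x\le \mathrm e^{x-1}$. As a result we need no concentration or Stirling estimates, no grouping of items by weight, no pre-processing walk and no induction on $d$. The only outside facts used are basic linear programming and the spectral bound on mixing time.

The linear programming ingredients are classical. The path is the parametric simplex, or shadow vertex, path of Gass and Saaty [10]; random objectives are used to bound its length in [1, 2, 4]. Our particular program is that of the regression quantiles of Koenker and Bassett [16] and the dual rank scores of Gutenbrunner and Jurečková [13]. Portnoy [18] studied its number of breakpoints under statistical assumptions. Conditioning on the costs of a basis is a familiar step for such programs; see [16, 8]. Balanced points with few fractional coordinates also underlie the lemma of Grinberg and Sevast'yanov [11] that is used in [17]. What we add is the observation that this path is almost uniform for *every* choice of weights, and its use as a flow.

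Section 2 relates flows to the mixing time. Section 3 constructs the fractional paths, and section 4 rounds them to a flow, which proves rapid mixing for every fixed $d$. Section 5 sharpens the bound on path length when $d=1$.

## 2 Flows and the mixing time

The *mixing time* $\tau_{\rm mix}$ is the least $t$ such that, from every initial state and at all times from $t$ on, the walk is within variation distance $\frac14$ of uniform.

A *flow* assigns to each ordered pair of distinct states $X,Y$ a random path from $X$ to $Y$ in $G_\Omega$. Paths may repeat edges. Let $f_{XY}(e)$ be the expected number of times that this path traverses the oriented edge $e$, and put

$$\mathcal C=\frac1{|\Omega|}\max_e\sum_{X,Y}f_{XY}(e),\qquad \mathcal L=\max_{X,Y}\sum_e f_{XY}(e).$$

The following bound is standard [5, 19]. We include the proof because our $\mathcal L$ is an expected length rather than a maximum length.

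**Theorem 2.1** *Every flow satisfies $\tau_{\rm mix}\le\lceil n(n+2)\,\mathcal C\mathcal L\rceil$.*

**Proof:** Let $\phi:\Omega\to\mathbf R$, and let $\nabla\phi(e)$ be its increment along $e$. By Cauchy–Schwarz,

$$(\phi(X)-\phi(Y))^2\le\Big(\sum_e f_{XY}(e)\,|\nabla\phi(e)|\Big)^2\le\mathcal L\sum_e f_{XY}(e)\,\nabla\phi(e)^2 .$$

Summing over $X,Y$ and dividing by $2|\Omega|^2$ gives $\operatorname{Var}\phi\le\frac{\mathcal C\mathcal L}{2|\Omega|}\sum_e\nabla\phi(e)^2$. The Dirichlet form of the walk is $\frac1{4n|\Omega|}\sum_e\nabla\phi(e)^2$, so its spectral gap $\gamma$ is at least $1/(2n\mathcal C\mathcal L)$.

The walk is symmetric and lazy, so its variation distance from uniform at time $t$ is at most $\frac12|\Omega|^{1/2}\mathrm e^{-\gamma t}$ [5, Proposition 3]. Since $|\Omega|\le2^n$, this is at most $\frac14$ once $\gamma t\ge n/2+1$. $\square$

## 3 Balanced almost uniform routes

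Throughout this section, $S$ is a set of $m\ge1$ items with weights $w_l\in\mathbf R^d$, of arbitrary signs, such that $\sum_{l\in S}w_l=0$. Call a point $z\in[0,1]^S$ *balanced* if $\sum_l z_lw_l=0$. The balanced points form a polytope $Q$ that contains $\mathbf 0$ and $\mathbf 1$ and is preserved by $z\mapsto\mathbf 1-z$.

For disjoint $B,U\subseteq S$, let $F(B,U)$ be the face of the cube $[0,1]^S$ on which the coordinates in $B$ are free, those in $U$ equal 1, and the rest equal 0.

**Definition 3.1** *A* balanced route *of length $N$ consists of balanced points $\mathbf 0=z^0,z^1,\dots,z^N=\mathbf 1$ and distinct faces $F_1,\dots,F_N$ of the cube, each of dimension at most $d+1$, with $z^{t-1},z^t\in F_t$ for all $t$.*

Put $\beta(k,k')=\int_0^1s^k(1-s)^{k'}\,ds$. By the binomial theorem, every finite set $D$ satisfies

$$\sum_{U\subseteq D}\beta(|U|,|D\setminus U|)=1.\tag{1}$$

**Definition 3.2** *A random route is* $\lambda$-uniform *if each face $F(B,U)$ occurs in it with probability at most $\lambda\,\beta(k,k')$, where $k=|U|$ and $k'=m-|B|-k$.*

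For comparison, suppose the coordinates are raised from 0 to 1 one at a time in a uniformly random order. Then each edge of the cube is used with probability exactly $\beta(k,k')$. The next theorem says that exact balance costs only a constant factor in this bound.

**Theorem 3.3** *For any weights in $\mathbf R^d$ that sum to zero, there is a $(d+1)\mathrm e^{d+1}$-uniform balanced route whose length is at most $m^{d+1}$.*

**Proof:** Let $V$ be the linear span of the weights and $r\le d$ its dimension. Choose costs $g_l$, $l\in S$, independently and uniformly from $(0,1)$.

Call $B\subseteq S$ a *basis* if $|B|=r+1$ and the $w_i$, $i\in B$, are affinely independent. For a basis $B$, let $h_B$ be the unique affine function on $V$ with $h_B(w_i)=g_i$ for all $i\in B$, and set

$$U_B=\{l\notin B: g_l<h_B(w_l)\}.$$

Call $B$ a *pivot* if $0<h_B(0)<1$ and $F(B,U_B)$ contains a balanced point. When $r=1$, one can picture $h_B$ as the line through two of the points $(w_l,g_l)$, and $U_B$ as the set of points below it.

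We first build a route from the faces $F(B,U_B)$ of distinct pivots. There are at most $m^{d+1}$ bases, so this gives the length bound. We then estimate the probability of each face.

*The route.* Almost surely, no affine function agrees with the costs on an affinely dependent family of weights, since this would force one of finitely many non-trivial linear relations among the $g_l$. Assume that this holds.

For $s\in[0,1]$, consider the linear program

$$\text{minimize }\ \sum_l(g_l-s)z_l\quad\text{over } z\in Q.$$

Its unique solution is $\mathbf 0$ at $s=0$ and $\mathbf 1$ at $s=1$. Its value is the minimum of finitely many affine functions of $s$, one for each vertex of $Q$. Hence there are breakpoints $0<s_1<\dots<s_N<1$ and vertices $\mathbf 0=z^0,\dots,z^N=\mathbf 1$ such that $z^{t-1}$ and $z^t$ are distinct and both optimal at $s_t$.

Fix $t$. By linear programming duality, there is a linear function $\theta$ on $V$ such that every optimal $z$ minimizes $\sum_l(g_l-s_t-\theta(w_l))z_l$ over the whole cube. Thus $h=s_t+\theta$ satisfies, for both $z=z^{t-1}$ and $z=z^t$,

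$$h(w_l)\ge g_l\ \text{ if } z_l>0,\qquad h(w_l)\le g_l\ \text{ if } z_l<1.\tag{2}$$

The set of $\theta$ satisfying (2) is a non-empty polyhedron. It contains no line, because every $l$ imposes an inequality and the $w_l$ span $V$. We may therefore take $\theta$ to be a vertex. The weights indexed by $B=\{l:h(w_l)=g_l\}$ then span $V$.

These weights are linearly dependent, since $z^t-z^{t-1}$ is non-zero and, by (2), supported on $B$. So $|B|\ge r+1$. They are also affinely independent by our assumption, so $B$ is a basis and $h=h_B$. By (2), the face $F_t=F(B,U_B)$ contains $z^{t-1}$ and $z^t$. Since $h_B(0)=s_t$, the basis $B$ is a pivot, and different values of $t$ give different pivots.

*Uniformity.* Fix a basis $B$ and a set $U\subseteq S\setminus B$. Write $U'=S\setminus(B\cup U)$, $k=|U|$ and $k'=|U'|$. We bound the probability that $B$ is a pivot and $U_B=U$. We may assume that $F(B,U)$ contains a balanced point. Fix such a point $z$, and put $\zeta=\sum_{i\in B}z_i$.

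Condition on the costs in $B$. They determine $s=h_B(0)$ and all the values $u_l=h_B(w_l)$. We need only consider outcomes with $0<s<1$, with $u_l>0$ on $U$, and with $u_l<1$ on $U'$, since otherwise the event is impossible. The other costs are still independent and uniform, so the conditional probability that $U_B=U$ is at most

$$\prod_{l\in U}u_l\prod_{l\in U'}(1-u_l).\tag{3}$$

Because $h_B$ is affine and $z$ is balanced,

$$\sum_l z_lu_l=s\sum_l z_l=s(k+\zeta).$$

For $i\in B$ we have $u_i=g_i>0$, so dropping these terms gives $\sum_{l\in U}u_l\le s(k+\zeta)$. Now $x\le\mathrm e^{x-1}$ yields

$$\prod_{l\in U}\frac{u_l}{s}\le\exp\Big(\sum_{l\in U}\frac{u_l}{s}-k\Big)\le\mathrm e^{\zeta}.$$

The same argument, applied to $\mathbf 1-z$ and $1-h_B$, gives $\prod_{l\in U'}\frac{1-u_l}{1-s}\le\mathrm e^{|B|-\zeta}$. So (3) is at most $\mathrm e^{|B|}s^k(1-s)^{k'}$.

It remains to average over $s$. As $B$ is a basis, we can write $0=\sum_{i\in B}c_iw_i$ with $\sum_i c_i=1$, and then $s=\sum_{i\in B}c_ig_i$. Some $c_i$ is at least $1/|B|$, so $s$ has density at most $|B|$. The required probability is therefore at most $|B|\,\mathrm e^{|B|}\beta(k,k')$, and $|B|\le d+1$. $\square$

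## 4 A flow for any number of hyperplanes

We now round balanced routes to paths in $G_\Omega$.

**Lemma 4.1** *Suppose that every family of at most $n$ weights in $\mathbf R^d$ with sum zero has a $\lambda$-uniform balanced route of expected length at most $\nu$. Then every knapsack problem with $n$ items and non-negative weights in $\mathbf R^d$ has a flow with*

$$\mathcal C\le 2^{d+1}\lambda n^d\qquad\text{and}\qquad\mathcal L\le(d+1)\nu.$$

**Proof:** Let $X,Y\in\Omega$ be distinct, and put $S=X\oplus Y$ and $m=|S|$. Let $v_l=a_l$ for $l\in Y\setminus X$ and $v_l=-a_l$ for $l\in X\setminus Y$. The centered weights

$$w_l=v_l-\tfrac1m\big(a(Y)-a(X)\big),\qquad l\in S,$$

sum to zero. Take a route for these weights as in the hypothesis.

*The paths.* Think of $z_l$ as the fraction of item $l$ that has been added or removed on the way from $X$ to $Y$. The items wholly in the knapsack form the set

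$$R(z)=(X\cap Y)\cup\{l\in Y\setminus X:z_l=1\}\cup\{l\in X\setminus Y:z_l=0\}.$$

If $z$ is balanced and $p=\frac1m\sum_lz_l$, then, because the $a_l$ are non-negative,

$$a(R(z))\le a(X)+\sum_lz_lv_l=(1-p)\,a(X)+p\,a(Y)\le b.\tag{4}$$

Thus $R(z)\in\Omega$ for every balanced $z$.

Our path visits $X=R(z^0),R(z^1),\dots,R(z^N)=Y$ in turn. In stage $t$ it deletes the items of $R(z^{t-1})\setminus R(z^t)$ and then adds those of $R(z^t)\setminus R(z^{t-1})$, in index order. Every state visited is a subset of $R(z^{t-1})$ or of $R(z^t)$, and so is feasible. If $F_t=F(B,U)$, then stage $t$ changes only items of $B$, each at most once. This proves the bound on $\mathcal L$.

*The encoding.* Suppose $F(B,U)$ contains a balanced point $z$, and define

$$Z=(X\oplus U)\setminus B,\qquad Z'=(Y\oplus U)\setminus B.$$

Then $Z=R(z)\setminus B$ and $Z'=R(\mathbf 1-z)\setminus B$. In particular, every state in a stage with this face agrees with $Z$ outside $B$. Since $\mathbf 1-z$ is also balanced, (4) shows that $Z'\in\Omega$.

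Now fix an oriented edge $e$ from $A$ to $A\oplus\{j\}$. Consider the quadruples $(X,Y,B,U)$ for which the $X\to Y$ path can traverse $e$ in a stage with face $F(B,U)$. Each has $j\in B\subseteq X\oplus Y$, $|B|\le d+1$ and $Z=A\setminus B$. Each is determined by the data

$$(B,\ X\cap B,\ Z',\ U),$$

because $X\setminus B=Z\oplus U$, $Y\setminus B=Z'\oplus U$ and $Y\cap B=B\setminus X$. Moreover $U$ is a subset of $D=Z\oplus Z'$, which equals $(X\oplus Y)\setminus B$.

A route uses each face at most once, and a stage uses $e$ at most once. By $\lambda$-uniformity, each quadruple therefore contributes at most $\lambda\,\beta(|U|,|D\setminus U|)$ to the flow along $e$. Once $B$, $X\cap B$ and $Z'$ are fixed, so is $D$, and by (1) the contributions of all $U$ sum to at most $\lambda$.

Finally, there are at most $\sum_{i\le d}\binom{n-1}{i}\le n^d$ choices for $B$, at most $2^{d+1}$ for $X\cap B$, and at most $|\Omega|$ for $Z'$. Hence $\sum_{X,Y}f_{XY}(e)\le2^{d+1}\lambda n^d|\Omega|$. $\square$

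Theorem 3.3 lets us take $\lambda=(d+1)\mathrm e^{d+1}$ and $\nu=n^{d+1}$. Substituting into Theorem 2.1 gives the result for multiple hyperplanes.

**Theorem 4.2** *For every 0-1 knapsack problem with $n$ items and $d$ constraints with non-negative weights, the walk on $G_\Omega$ satisfies*

$$\tau_{\rm mix}\le\big\lceil(d+1)^2(2\mathrm e)^{d+1}n^{2d+2}(n+2)\big\rceil.$$

*In particular, $\tau_{\rm mix}=O(n^{2d+3})$ for each fixed $d$.*

## 5 A single hyperplane

For $d=1$, Theorem 4.2 already gives $O(n^5)$. It does so by allowing every pair of items to be a pivot. We save a factor of $n$ by showing that few pairs are.

**Lemma 5.1** *When $d=1$, the route constructed in Theorem 3.3 has expected length at most $6m$.*

**Proof:** It suffices to bound the expected number of pivots. If all the $w_l$ vanish, there are only $m$ bases. Otherwise every basis can be written as $\{i,j\}$ with $i$ in the set

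$$I_j=\{i\ne j: w_i\ne0,\ |w_i|\ge|w_j|\}.$$

Fix $j$ and condition on all costs except $g_j$; almost surely they are distinct. We show that the expected number of $i\in I_j$ for which $\{i,j\}$ is a pivot is at most 6.

For $s\in(0,1)$ and $i\in I_j$, the line through $(0,s)$ and $(w_i,g_i)$ has slope $\theta_i(s)=(g_i-s)/w_i$. Define the intervals

$$J_i(s)=\Big\{xw_i+\sum_{l\ne i,j}w_l\,\mathbf 1[g_l<s+\theta_i(s)w_l]\ :\ 0\le x\le1\Big\},\qquad J=\{-yw_j:0\le y\le1\}.$$

Let $T_i$ be the set of $s\in(0,1)$ for which $J_i(s)$ meets $J$, and let $|T_i|$ be its Lebesgue measure. Note that $T_i$ does not depend on $g_j$.

Suppose that $B=\{i,j\}$ is a pivot, and let $s=h_B(0)$. The graph of $h_B$ is the line just described. The existence of a balanced point in $F(B,U_B)$ says precisely that $s\in T_i$. Also

$$g_j=h_B(w_j)=s+(g_i-s)\frac{w_j}{w_i}.$$

So $g_j$ lies in the image of $T_i$ under a fixed affine map with slope $1-w_j/w_i\in[0,2]$. Hence $\{i,j\}$ is a pivot with probability at most $2|T_i|$, and it remains to show that $\sum_{i\in I_j}|T_i|\le3$.

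Fix $s$ and rotate a line about $(0,s)$. The total weight below it, omitting item $j$, is

$$W(\theta)=\sum_{l\ne j}w_l\,\mathbf 1[g_l<s+\theta w_l].$$

Each term with $w_l\neq0$, whatever its sign, is non-decreasing in $\theta$, with a single jump of size $|w_l|$ at $(g_l-s)/w_l$. For all but finitely many $s$ these jump locations are distinct, and then $J_i(s)$ is the interval spanned by the jump of $W$ at $\theta_i(s)$.

For such $s$, the intervals $J_i(s)$, $i\in I_j$, have disjoint interiors. Each has positive length, at least the length $|w_j|$ of $J$. At most three of them can meet $J$, for if four did, the middle two would both lie inside $J$. Thus almost every $s$ belongs to at most three of the sets $T_i$, as required. $\square$

We can now apply Lemma 4.1 with $\lambda=2\mathrm e^2$ and $\nu=6n$. This gives a flow with $\mathcal C\le8\mathrm e^2n\le60n$ and $\mathcal L\le12n$, and Theorem 2.1 yields the main theorem.

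**Theorem 5.2** *For every 0-1 knapsack problem with $n$ items and a single constraint with non-negative weights, the walk on $G_\Omega$ satisfies*

$$\tau_{\rm mix}\le720\,n^3(n+2)=O(n^4).$$

**Remark:** We do not claim that the exponent 4 is optimal. The lower bound given in [17] is $\Omega(n^2/\log n)$. For the untruncated cube, Theorem 2.1 gives $O(n^3)$. Our one extra factor of $n$ is the cost of naming the second item of $B$ in the encoding. $\square$

## Appendix

This appendix justifies the comment on [15] in the Introduction and is not used in the proofs.

The canonical paths of [15] correct the coordinates in index order, bringing a deletion forward only when an addition would not fit. Corollary 3.7 of [15] asserts that no edge carries more than $2|\Omega|$ of these paths.

Take $n=4k$ items of weight 1 and capacity $k$, so that $|\Omega|=\sum_{i\le k}\binom{4k}{i}\le2^{0.82n}$. Let $X$ be any $k$-subset of the first $2k$ items, and $Y$ any $k$-subset of the last $2k$. The path from $X$ to $Y$ makes all its deletions before any addition, so it passes through the empty set.

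There are $\binom{2k}{k}^2\ge2^n/n^2$ such pairs, and only $n$ edges leave the empty set. Some edge therefore carries at least $2^n/n^3$ paths, which exceeds $2|\Omega|$ by an exponential factor for large $n$. This refutes the congestion estimate, though it does not rule out a mixing time of $O(n^3)$.
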